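# Quantum Algorithms for Distribution Testing with One-Sided Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum closeness tester of Li and Luo never rejects two equal distributions, a guarantee that no classical tester can give. We ask which properties of distributions admit this guarantee, and at what cost. For every property we determine the one-sided query complexity up to a factor polynomial in the domain size. The cost is governed by the distance from the far inputs to the *complex* solutions of the equations that the property satisfies. For a fixed property, two-sided testing always takes $O(1/\epsilon)$ queries. One-sided testing is either impossible or takes $\Theta(\epsilon^{-\gamma})$ queries, and the possible exponents are exactly $1/2$ and the rationals $\gamma\ge1$. For closeness, identity and independence, one-sided error costs only an absolute constant factor.

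## 1 Introduction

A property tester has one-sided error if it accepts every object with the property with certainty, so that a rejection proves that the property fails. This notion is central in the testing of graphs and functions. It plays almost no role for distributions, because a sequence of samples can only rule out a distribution that gives it probability zero.

Quantum access changes this. Li and Luo [LL23] test closeness by preparing the numbers $(p_i-q_i)/2$ as amplitudes. When $p=q$ these cancel exactly, and amplitude estimation returns zero with certainty (see also [LWL24, Corollary 8]). In this article we find out how far such exact cancellation can be taken.

### 1.1 Query-access models and problem statements

**Definition 1 (Purified quantum query-access [GL20, LL23]).** An oracle for a distribution $p$ is a unitary $U_p$ with
$$U_p|0\rangle_A|0\rangle_B=\sum_i\sqrt{p_i}\,|\phi_i\rangle_A|i\rangle_B,$$
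where the $|\phi_i\rangle$ are orthonormal. A query applies $U_p$ or $U_p^\dagger$, possibly controlled.

To include problems such as closeness, we let the input be a tuple of $k\ge1$ distributions, each with its own oracle and at least two outcomes. Let $n$ be the total number of outcomes. We write the tuple as one vector $p\in\Delta\subset[0,1]^n$, where $\Delta$ is a product of $k$ simplices. The coordinates of one distribution form a *block*.

A *property* is a nonempty closed set $\mathcal P\subsetneq\Delta$. The set $\mathcal F_\epsilon$, assumed nonempty, consists of the points of $\Delta$ at $l^1$-distance at least $\epsilon$ from $\mathcal P$.

**Definition 2 (Testers).** A two-sided tester accepts each $p\in\mathcal P$, and rejects each $p\in\mathcal F_\epsilon$, with probability at least $2/3$ for every choice of oracles. It is one-sided if it always accepts when $p\in\mathcal P$. The least worst-case query counts of one-sided and two-sided testers are $Q_1(\mathcal P,\epsilon)$ and $Q_2(\mathcal P,\epsilon)$, respectively.

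As usual in query complexity, arbitrary input-independent operations are free and exact. They may depend on $\dim A$, but the query bound may not.

Let $V\subset\mathbb C^n$ be the common zero set of all polynomials that vanish on $\mathcal P$. Its *degree* $D$ is the sum of the degrees of its irreducible components. Squares and square roots of vectors are taken coordinatewise.

**Definition 3 (Two measures).** For $x\in\Delta$, let $d(x)$ be the least degree of a real polynomial $R$ with $R=0$ on $\mathcal P$, $|R|\le1$ on $\Delta$ and $R(x)\ge1/2$. Put $d(x)=\infty$ if there is none. The *complex Hellinger distance* of $x$ is
$$h(x)=\min\{\|\sqrt x-z\|_2:\ z\in\mathbb C^n,\ z^2\in V\}.$$
Set $d_\epsilon=\sup_{x\in\mathcal F_\epsilon}d(x)$ and $h_\epsilon=\min_{x\in\mathcal F_\epsilon}h(x)$.

With $\mathcal P$ in place of $V$, $h$ would be the usual Hellinger distance, up to normalization.

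### 1.2 Contributions

Our main result holds for every property, with absolute implied constants.

**Theorem 1.** For all $\mathcal P$ and $\epsilon$,
$$\text{(a)}\qquad \frac{d_\epsilon}{2}\le Q_1(\mathcal P,\epsilon)\le O(n^4\log n)\cdot d_\epsilon,$$
$$\text{(b)}\qquad \frac1{24\,h_\epsilon}\le Q_1(\mathcal P,\epsilon)\le \frac{O(n^6D\log(2D))}{h_\epsilon}.$$

Part (a) is a converse to the polynomial method for these testers. Part (b) says that complex points of $V$ are as hard to exclude as actual distributions, although they cannot be inputs. In its upper bound, a factor linear in $D$ and some power of $n$ are both necessary (Section 5).

For a fixed property, estimating all coordinates gives $Q_2=O(1/\epsilon)$. The possible one-sided complexities are as follows.

**Theorem 2.** Fix $\mathcal P$ and let $\epsilon\to0$.

1. If $\mathcal P$ is not the common zero set in $\Delta$ of some polynomials, then no one-sided tester exists for small $\epsilon$.
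2. If $\mathcal P$ is a union of faces of $\Delta$, then $Q_1=\Theta(\epsilon^{-1/2})$.
3. In every other case, $Q_1=\Theta(\epsilon^{-\gamma})$ for a rational $\gamma\ge1$.

Every rational $\gamma\ge1$ occurs for some property of a pair of coins.

Classical one-sided testers exist for all $\epsilon$ only in case 2, since a tester that always accepts $q$ also accepts everything supported within the support of $q$. The set of close pairs in robust closeness testing has nonempty interior in $\Delta$, so it falls under case 1.

**Corollary 3.**

1. Fix an odd $a\ge3$. Consider pairs of coins such that the parity of $a$ tosses of the first has the same distribution as the parity of two tosses of the second. This property has $Q_1=\Theta(\epsilon^{-a/2})$.
2. Fix a property defined by equations $c\,p^{\alpha}=c'p^{\alpha'}$, where $c,c'\ge0$ and the two monomials have equal degree in each block. Then $Q_1=O(1/\epsilon)$.

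Part 2 covers conditional independence of $X$ and $Y$ given $Z$ for a distribution of $(X,Y,Z)$, and the pairwise Markov property of any undirected graph. The gap between $Q_1$ and $Q_2$ can also be exponential in $n$.

**Corollary 4.** Let $\mathcal P$ consist of the distributions on $[n]$ under which some event has probability exactly $1/2$. For $\epsilon\le1$ we have $Q_1\ge2^{n-2}$, whereas $Q_2=O(n/\epsilon^2)$.

*Proof.* The set $\mathcal P$ is the union of $2^{n-1}-1$ distinct hyperplane sections through the interior of $\Delta$, and point masses are $1$-far from it. Hence $d_\epsilon\ge2^{n-1}-1$, and Theorem 1(a) applies. For $Q_2$, learn $p$ from samples. ∎

For the most studied properties we remove the polynomial loss in $n$ altogether.

**Theorem 5.** Suppose that $\rho:\Delta\to\mathcal P$ fixes each point of $\mathcal P$, and that oracles for $\rho(p)$ can be implemented with at most $c$ queries to oracles for $p$, where $c\ge1$. Then $Q_1(\mathcal P,\epsilon)=O(c\,Q_2(\mathcal P,\epsilon))$, with an absolute constant.

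**Corollary 6.** Closeness, independence and identity to a known distribution satisfy $Q_1=\Theta(Q_2)$, uniformly in $n$ and $\epsilon$. In particular, identity has a one-sided tester with $O(\min\{n^{1/3}/\epsilon^{4/3},\sqrt n/\epsilon\})$ queries.

*Proof.* Take $\rho$ to be, respectively, $(p,q)\mapsto(p,p)$, the product of the two marginals, and a constant map. Each has $c\le2$. The two-sided bound for identity is [CKO24, Corollary 1.3]. ∎

**Table 1.** Query bounds under purified access. The third column gives the earlier one-sided bounds known to us.

| Property | Two-sided | One-sided, earlier | One-sided, here |
|---|---|---|---|
| Closeness | $O(\sqrt n/\epsilon)$ [LL23] | $O(\sqrt n/\epsilon)$ [LL23] | $\Theta(Q_2)$ |
| Identity, $\epsilon\ge n^{-1/2}$ | $O(n^{1/3}/\epsilon^{4/3})$ [CKO24] | $O(\sqrt n/\epsilon)$ [LL23] | $O(n^{1/3}/\epsilon^{4/3})$ |
| Any fixed property | $O(1/\epsilon)$ | / | $\Theta(1/h_\epsilon)$ |
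| Equal parities | $O(1/\epsilon)$ | / | $\Theta(\epsilon^{-a/2})$ |
| An event of probability $1/2$ | $O(n/\epsilon^2)$ | / | $\Omega(2^n)$ |

### 1.3 Techniques

Tensor powers of the circuit in [LL23] turn the defining equations of $\mathcal P$ into amplitudes. Amplifying these is wasteful: it costs order $\epsilon^{-a}$ for the parity property.

We instead locate the input roughly, and choose a bounded polynomial that vanishes on $\mathcal P$ and is large at that location. We make this polynomial an exact amplitude by inverting the smoothing that phase estimation performs. The polynomial itself comes from a random projection of $V$ onto a hypersurface, damped by a Fejér-type kernel. For the lower bound, we continue the rejection probability to complex inputs.

### 1.4 Related works on distribution testing

Quantum distribution testing began with [BHH11, CFMW10], and was developed for purified access in [GL20, LL23, LWL24, CKO24]. Liu and Wang [LW26] treat small positive error. Belovs [Bel19] showed that distinguishing two known distributions costs the inverse of their Hellinger distance. Theorem 1(b) is a one-sided counterpart for whole properties. We know of no earlier general study of one-sided error in this model.

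Algebraic criteria have appeared in two neighbouring settings. Lovitz and Lowe [LoL24] use varieties to analyse one-sided tests on *copies* of a pure state. McCormack [McC25] characterizes by polynomials the classical hypotheses that have unbiased tests.

Several of our tools have precedents:

- The polynomial method is from [BBC+01], and Aaronson [Aar09] used analyticity as an obstruction to perfect completeness.
- Jordan et al. [JKNN12] obtain perfect completeness from an exactly specified acceptance probability. In Theorem 5 that probability is unknown, and we cancel it against a second run.
- Removing the bias of phase estimation appears in [ACGN23].
- Quantum signal processing gives other implementations of polynomials, in one variable [GSLW19] or several [JWYZ26, Low26].

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\mathrm i=\sqrt{-1}$. Define $\theta_i(p)\in[0,\pi]$ by $p_i=\sin^2(\theta_i(p)/2)$.

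**Fact 7 (Amplitude estimation [BHMT02]).** Let $|\psi\rangle$ be the state prepared by the oracle of the block containing $i$. The Grover iterate $(2|\psi\rangle\langle\psi|-I)(I-2|i\rangle\langle i|_B)$ costs two queries, and $|\psi\rangle$ is a combination of its eigenvectors with eigenphases $\pm\theta_i(p)$. With $O(\eta^{-1}\log(1/\delta))$ queries one can estimate $\theta_i(p)$ within $\eta$, with failure probability at most $\delta$.

**Fact 8 (Bernstein's inequalities [Boa54]).** Let $F(\lambda)$ be a finite linear combination of functions $e^{\mathrm i\omega\lambda}$ with $\omega\in[-\sigma,\sigma]$, and let $|F|\le1$ on $\mathbb R$. Then $|F(\lambda)|\le e^{\sigma|\operatorname{Im}\lambda|}$ and $|F'(\lambda)|\le\sigma e^{\sigma|\operatorname{Im}\lambda|}$ on $\mathbb C$.

**Fact 9 (Noether normalization and Bézout's inequality [Sha13, Hei83]).** Let $Y\subset\mathbb C^n$ be an irreducible variety of dimension $r-1$ and degree $D_Y$. Almost every linear map $\mathbb C^n\to\mathbb C^{r-1}$ restricts to a finite morphism on $Y$, whose fibres have at most $D_Y$ points. If any linear form is appended to such a map, the image of $Y$ is an irreducible hypersurface in $\mathbb C^r$ of degree at most $D_Y$.

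We also use two elementary estimates. If $x\ge0$ and $\operatorname{Re}z\ge0$, factoring $z^2-x$ gives
$$|z-\sqrt x|\cdot\max\{\sqrt x,\ |z|,\ |z-\sqrt x|\}\le|z^2-x|.\tag{1}$$
For $x\in\Delta$, comparison with any point of $\mathcal P$ gives $h(x)\le\sqrt{2k}\le\sqrt n$. By Cauchy–Schwarz,
$$\operatorname{dist}_1(x,V)\le h(x)\big(2\sqrt k+h(x)\big)\le3\sqrt n\,h(x).\tag{2}$$

## 3 Quantum Algorithm

Call a real polynomial $G$ an *$M$-witness for $x$* if it has degree at most $M$ in each variable, $|G|\le1$ on $[0,1]^n$, $G=0$ on $\mathcal P$, and $G(x)\ge1/2$. Algorithm 1 turns witnesses into a tester, and Section 4 constructs them.

> **Algorithm 1: One-sided tester for $\mathcal P$.**
>
> **Input:** Oracles for $p$, and an integer $M\ge1$ such that each $x\in\mathcal F_\epsilon$ has an $M$-witness.
>
> **Output:** ACCEPT with certainty if $p\in\mathcal P$, and FAR with probability at least $2/3$ if $p\in\mathcal F_\epsilon$.
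>
> **Queries:** $O(n^2M\log n)$.
>
> 1. For each $i$, obtain an estimate $\hat\theta_i$ of $\theta_i(p)$ within $1/(8nM)$, with failure probability at most $1/(10n)$.
> 2. Choose $x\in\mathcal F_\epsilon$ minimizing $\|\theta(x)-\hat\theta\|_\infty$, and an $M$-witness $G$ for $x$.
> 3. Repeat 200 times: apply the unitary $W_G$ of Lemma 11 to $|0\rangle$ and measure.
> 4. Output FAR if the all-zero outcome ever occurs, and ACCEPT otherwise.

We first record the familiar compute–uncompute step, a scalar form of the key lemma of [LL23].

**Lemma 10.** If a $T$-query algorithm with finitely many outcomes outputs $Y\in[-1,1]$, then some $2T$-query unitary $W$ has $\langle0|W|0\rangle=\mathbb EY$.

*Proof.* Run the algorithm with its measurements deferred. Controlled on the outcome, rotate a fresh qubit to $Y|0\rangle+\sqrt{1-Y^2}|1\rangle$. Then run the algorithm backwards. The amplitude of $|0\rangle$ is $\sum_y y\Pr[Y=y]$. ∎

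The key lemma is the following.

**Lemma 11.** Let $G$ be a real polynomial of degree at most $M$ in each variable, with $|G|\le1$ on $[0,1]^n$. There is a unitary $W_G$ using $O(n^2M)$ queries such that $\langle0|W_G|0\rangle=G(p)/2$ exactly, for every $p$ and every choice of oracles.

*Proof.* Put $L=4nM$. For each $i$, independently run the following phase estimation on the Grover iterate. Prepare a uniform superposition of the powers $0,\dots,L-1$, apply that power, and measure in the Fourier basis of $\mathbb Z_{2L}$.

For eigenphase $\theta$, the outcome $\xi\in\frac\pi L\{0,\dots,2L-1\}$ has probability
$$\frac1{2L^2}\Big|\sum_{j=0}^{L-1}e^{\mathrm ij(\theta-\xi)}\Big|^2=\frac1{2L}\sum_{|j|<L}\Big(1-\frac{|j|}L\Big)e^{\mathrm ij(\theta-\xi)}.$$
So, for either sign of the eigenphase,
$$\mathbb E\cos(l\xi_i)=(1-l/L)\cos(l\theta_i(p))\qquad(0\le l\le M).\tag{3}$$

Consider the span of the products $\prod_i\cos(l_i\theta_i)$ with $0\le l_i\le M$, under the supremum norm. It contains $g(\theta)=G(\sin^2(\theta_1/2),\dots,\sin^2(\theta_n/2))$, and $\|g\|\le1$. Let $\Lambda_i$ be the linear operator that multiplies each basis element by $l_i$.

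The operator $I-\Lambda_i/M$ is convolution in $\theta_i$ with a Fejér kernel, which is a probability density. Hence $\|\Lambda_i\|\le2M$. By the Neumann series,
$$g^*=\prod_i(I-\Lambda_i/L)^{-1}g\qquad\text{satisfies}\qquad\|g^*\|\le\Big(1-\frac1{2n}\Big)^{-n}\le2.$$
By (3) and independence, $\mathbb E\,g^*(\xi_1,\dots,\xi_n)=g(\theta(p))=G(p)$. Apply Lemma 10 to $Y=g^*(\xi)/2$. The cost is $O(nL)$ queries. ∎

**Proposition 12.** Algorithm 1 meets its specification.

*Proof.* We treat the two cases in turn.

- Let $p\in\mathcal P$. Whichever witness is chosen, $G(p)=0$, so the all-zero outcome never occurs.
- Let $p\in\mathcal F_\epsilon$. Step 1 succeeds with probability at least $0.9$. Since $p$ is a candidate in step 2, we then have $\|\theta(x)-\theta(p)\|_\infty\le1/(4nM)$. Fact 8, applied to each coordinate, gives $G(p)\ge G(x)-1/4\ge1/4$. Each repetition rejects with probability at least $1/64$, and $0.9\,(1-(63/64)^{200})>2/3$.

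**Complexity.** Step 1 uses $O(n\cdot nM\log n)$ queries, and step 3 uses $O(n^2M)$. ∎

*Proof of Theorem 5.* Take a two-sided tester with $Q_2$ queries. Pad the registers $A$ so that the oracles for $p$ and for $\rho(p)$ have the same dimensions. We first make the rejection probability depend only on the distributions.

Replace each oracle $U$ by $(W_A\otimes I)UW'$. Here $W_A$ is a Haar-random unitary on $A$, and $W'$ is Haar-random among the unitaries fixing $|0\rangle|0\rangle$. Both are drawn once per run. This group acts transitively on the oracles of a given distribution: $W_A$ matches the vectors $|\phi_i\rangle$, and $W'$ then matches the remaining columns. The averaged rejection probability is therefore a function $\pi(p)$ of $p$ alone. It is at most $1/3$ on $\mathcal P$ and at least $2/3$ on $\mathcal F_\epsilon$.

For each group element, the rejection probability is a polynomial of bounded degree in the oracle entries and their conjugates. These polynomials form a compact subset of a finite-dimensional space. By Carathéodory's theorem, a finite mixture realizes the Haar average exactly.

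Run this tester on $p$ and on $\rho(p)$, and let $Y$ be the difference of the two rejection bits. Then $\mathbb EY=\pi(p)-\pi(\rho(p))$ is zero on $\mathcal P$ and at least $1/3$ on $\mathcal F_\epsilon$. Apply Lemma 10, reject on the all-zero outcome, and repeat ten times. This is one-sided, and $(8/9)^{10}<1/3$.

**Complexity.** The total is $O((c+1)Q_2)$ queries. ∎

## 4 Witness Polynomials

We need a kernel that damps a polynomial away from a given point.

**Lemma 13.** Let $x\in[0,1]$, let $L\ge1$ be an integer, and put $\tau=8\sqrt x/L+4/L^2$. There is a real polynomial $K$ of degree at most $4L$ with $K(x)=1$ and
$$K(y)^2\big(1+(y-x)^2/\tau^2\big)\le1\qquad(0\le y\le1).$$

*Proof.* Write $x=\sin^2\phi$ and $y=\sin^2\vartheta$. Let $\Phi(\alpha)=\big(\frac{\sin L\alpha}{L\sin\alpha}\big)^2\in[0,1]$ and
$$K_0=\tfrac12\big(\Phi(\vartheta-\phi)+\Phi(\vartheta+\phi)\big).$$
This is an even trigonometric polynomial in $2\vartheta$, hence a polynomial in $y$, of degree less than $L$. Also $\kappa:=K_0(x)\ge1/2$.

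For $\alpha=\vartheta\mp\phi$ we have
$$|y-x|=|\sin\alpha\,\sin(\alpha\pm2\phi)|\le\sin^2\alpha+2\sqrt x\,|\sin\alpha|.$$
Thus $|y-x|\,\Phi(\alpha)\le1/L^2+2\sqrt x/L=\tau/4$, and $J=4(y-x)K_0/\tau$ lies in $[-1,1]$. Set
$$K=\big(1-(1-K_0/\kappa)^2\big)(1-J^2).$$
Then $K(x)=1$. The first factor lies between $0$ and $\min\{1,4K_0\}$, so the expression to be bounded is at most $(1-J^2)^2(1+J^2)\le1$. ∎

The next lemma converts distance from a variety into an equation of slow growth.

**Lemma 14.** Let $n\ge2$, and let $X\subset\mathbb C^n$ be a nonempty algebraic set of degree $D$ with $|v|\ge1$ for all $v\in X$. There are an integer $m=O(n^3D\log(nD))$ and a polynomial $f$ of degree at most $2D$ such that $f=0$ on $X$, $f(0)=1$, and
$$|f(u)|\le2(1+|u|^2)^{m/2}\qquad(u\in\mathbb C^n).$$

*Proof.* Put $\beta=2-1/\log_2(nD)\in[1,2)$. A standard complex Gaussian $\chi$ has
$$b:=\mathbb E|\chi|^{-\beta}=\Gamma(1-\beta/2)\le2\log_2(nD).$$
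Fix an irreducible component $Y$ of $X$, of dimension $r-1<n$ and degree $D_Y$.

*Choosing a projection.* Let $Z$ be an $r\times n$ matrix of independent standard complex Gaussians. For a unit vector $\omega\in\mathbb C^r$, put
$$S(Z,\omega)=\sum_{v\in Y:\ Zv\in\mathbb C\omega}|Zv|^{-\beta}.$$
Suppose first that $\omega$ is the last basis vector. The index set then depends only on the first $r-1$ rows, and by Fact 9 it almost surely has at most $D_Y$ points. Given those rows, each $|Zv|$ is distributed as $|v||\chi|$. Hence $\mathbb E_ZS(Z,\omega)\le bD_Y$. By unitary invariance, this holds for every $\omega$.

Recall that $\mathbb E\|Z\|=O(\sqrt n)$. By Fubini's theorem and Markov's inequality, we can fix a $Z$ to which Fact 9 applies and for which
$$\|Z\|=O(\sqrt n),\qquad\bar S:=\mathbb E_\omega S(Z,\omega)\le3bD_Y,$$
with $\omega$ uniform on the sphere. The hypersurface $Z(Y)$ misses $0$, because $\bar S$ is finite. Let $g$ be its irreducible equation, scaled so that $g(0)=1$. Its degree is at most $D_Y$.

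*Growth along lines.* For almost every $\omega$, the roots of $\lambda\mapsto g(\lambda\omega)$ are simple. Indeed, a multiple root gives a common zero of $g$ and $\sum_jw_j\partial_jg$. The latter polynomial is nonzero, has degree at most $\deg g$, and vanishes at $0$, so $g$ does not divide it. The common zeros thus have dimension at most $r-2$, and the lines joining them to $0$ form a null set.

For such $\omega$, distinct roots $\zeta$ come from distinct terms of $S(Z,\omega)$. Let $\tilde g(w)=g(w)g(-w)$, so that $\tilde g(\lambda\omega)=\prod_\zeta(1-\lambda^2/\zeta^2)$. Since $\ln(1+t^2)\le2t^\beta$ for $t\ge0$,
$$\ln^+|\tilde g(\lambda\omega)|\le2|\lambda|^\beta S(Z,\omega).$$

*Growth everywhere.* The function $\ln^+|\tilde g|$ is nonnegative and subharmonic. Its value at $w\ne0$ is at most its mean over the ball of radius $r|w|$ about $w$. That ball lies inside the ball of radius $(r+1)|w|$ about $0$, and the ratio of their volumes is $(1+1/r)^{2r}\le e^2$. Therefore
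$$\ln^+|\tilde g(w)|\le2e^2\big((r+1)|w|\big)^\beta\,\bar S.$$

Let $f(u)$ be the product of the polynomials $\tilde g(Zu)$ over all components. It vanishes on $X$, has degree at most $2D$, and has $f(0)=1$. Moreover $\ln|f(u)|\le\mu|u|^\beta$, where $\mu=Cn^3D\log(nD)$ for an absolute constant $C$.

We have $\mu t^\beta\le\frac12+\mu't^2$ with $\mu'=\frac12(2\mu)^{2/\beta}$, and $\mu'=O(\mu)$ by the choice of $\beta$. For $|u|\le1$, this gives
$$|f(u)|\le2e^{\mu'|u|^2}\le2(1+|u|^2)^{2\mu'}.$$
For $|u|\ge1$, the maximum principle outside the unit disc of the complex line through $u$ gives $|f(u)|\le2e^{\mu'}|u|^{2D}$. So $m=\lceil4\mu'\rceil+2D$ suffices. ∎

*Proof of the upper bound in Theorem 1(a).* Assume $d_\epsilon<\infty$. Let $x\in\mathcal F_\epsilon$, and let $R$ attain $N=d(x)$. This polynomial is bounded on $\Delta$, and we must make it bounded on the cube.

In block $j$, choose a coordinate where $x$ is at least $1/n$. Let $\sigma_j(y)$ be the sum of the other coordinates of that block. Substitute $1-\sigma_j(y)$ for each chosen coordinate in $R$, and call the result $R_1$. It agrees with $R$ on $\Delta$.

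Let $K_j$ be the kernel of Lemma 13 centred at $\sigma_j(x)/n$ with $L=48n^2$, so that $\tau\le1/(4n^2)$. Put
$$G(y)=R_1(y)\prod_jK_j\big(\sigma_j(y)/n\big)^N.$$
Then $G(x)=R(x)$ and $G=0$ on $\mathcal P$. For $y\in[0,1]^n$, let $\sigma=\max_j\sigma_j(y)$.

- If $\sigma\le1$, then $R_1(y)$ is a value of $R$ on $\Delta$, so $|G(y)|\le1$.
- If $\sigma>1$, the polynomial $t\mapsto R_1(ty/\sigma)$ is bounded by $1$ on $[0,1]$. The extremal growth of the Chebyshev polynomial gives $|R_1(y)|\le T_N(2\sigma-1)\le(4\sigma)^N$. In a block attaining the maximum, $\sigma-\sigma_j(x)\ge\sigma-1+1/n\ge\sigma/n$. Hence $|K_j(\sigma/n)|\le\tau n^2/\sigma\le1/(4\sigma)$, and again $|G(y)|\le1$.

So $G$ is an $O(n^2d_\epsilon)$-witness, and Proposition 12 gives the bound. ∎

*Proof of the upper bound in Theorem 1(b).* Assume $h_\epsilon>0$ and let $x\in\mathcal F_\epsilon$. Put
$$L=\lceil13\sqrt n/h_\epsilon\rceil,\qquad\tau_i=8\sqrt{x_i}/L+4/L^2,\qquad u_i(y)=(y_i-x_i)/\tau_i.$$

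We claim that $|u(v)|\ge1$ for all $v\in V$. Otherwise, some $v\in V$ has $|v_i-x_i|\le\tau_i$ for all $i$. Choose $z_i^2=v_i$ with $\operatorname{Re}z_i\ge0$. By (1), $|z_i-\sqrt{x_i}|$ is at most $12/L$ when $\sqrt{x_i}\ge1/L$, and at most $\sqrt{12}/L$ otherwise. Then $h(x)\le12\sqrt n/L<h_\epsilon$, a contradiction.

Apply Lemma 14 to $X=u(V)$, and let $K_i$ be the kernel of Lemma 13 for $x_i$ and $L$. For real $y$, define
$$G(y)=\tfrac12\operatorname{Re}f(u(y))\prod_iK_i(y_i)^m.$$
Since $1+|u|^2\le\prod_i(1+u_i^2)$, we have $|G|\le1$ on the cube. Also $G(x)=1/2$ and $G=0$ on $\mathcal P$. So $G$ is an $M$-witness with
$$M=2D+4Lm=O\big(n^{3.5}D\log(nD)/h_\epsilon\big).$$
By Proposition 12, $Q_1=O(n^2M\log n)=O(n^6D\log(2D)/h_\epsilon)$. ∎

## 5 Lower Bounds

*Proof of the lower bound in Theorem 1(a).* Let $z\in\mathbb R^n$ be a unit vector in each block, and take $A=\mathbb C^{n+1}$. For each block, $|\psi\rangle=\sum_iz_i|i\rangle_A|i\rangle_B$ is orthogonal to $|\mathbf0\rangle=|0\rangle_A|0\rangle_B$. So the reflection
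$$I-(|\mathbf0\rangle-|\psi\rangle)(\langle\mathbf0|-\langle\psi|)$$
is an oracle for that block of $z^2$. Its entries are quadratic in $z$.

The rejection probability of a one-sided $T$-query tester is therefore a real polynomial in $z$ of degree at most $4T$. Averaging over all sign changes of $z$ gives $R(z^2)$, with $\deg R\le2T$. We have $0\le R\le1$ on $\Delta$, $R=0$ on $\mathcal P$, and $R\ge2/3$ on $\mathcal F_\epsilon$. Hence $d_\epsilon\le2T$. ∎

*Proof of the lower bound in Theorem 1(b).* By part (a), it suffices to prove $d(x)\ge1/(12h(x))$. Let $R$ attain $N=d(x)<\infty$, and let $z$ attain $h=h(x)$. As $N\ge1$, we may assume $h<1$. Since $z^2\in V$, we have $R(z^2)=0$.

The squared coordinates of $z$ sum to $1$ in each block. Separating real and imaginary parts, block $j$ of $z$ has the form
$$\cosh(\eta_j)\,a_j+\mathrm i\sinh(\eta_j)\,b_j,$$
where $a_j,b_j$ are real and orthonormal, and $0\le\eta_j\le\sinh\eta_j\le h$.

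Let $z(\lambda)$ have blocks $\cos(\eta_j\lambda)a_j+\sin(\eta_j\lambda)b_j$. Then $z(\mathrm i)=z$, and $z(\lambda)^2\in\Delta$ for real $\lambda$. So Fact 8 applies to $R(z(\lambda)^2)$ with $\sigma=2Nh$. Integrating its derivative from $0$ to $\mathrm i$ gives
$$|R(z(0)^2)|\le e^{2Nh}-1.$$

Block $j$ of $\sqrt x$ is within $h$ of a positive multiple of $a_j$. Its angle to $a_j$ is thus at most $\arcsin h\le\pi h/2$. Move all blocks simultaneously along great circles from $z(0)$ to $\sqrt x$ in unit time. Fact 8 gives $|R(x)-R(z(0)^2)|\le\pi Nh$. Together,
$$\tfrac12\le R(x)\le e^{2Nh}-1+\pi Nh.$$
The right side is less than $0.45$ when $Nh\le1/12$, which proves the claim. ∎

**The factor $D$ is necessary.** Let $\mathcal P$ consist of $D$ coins with distinct biases $p_1-p_2\in[0,\epsilon]$, where $\epsilon\le1/4$. Then $V=\mathcal P$ and $h_\epsilon=\Theta(\epsilon)$.

Let $R$, written as a polynomial in the bias, attain $N=d(x)$ for the coin $x$ of bias $-\epsilon$. The function $R(\sin\lambda)$ is at least $1/2$ at $-\arcsin\epsilon$, and has $D$ zeros within $4\epsilon$ of that point. Jensen's formula on the circle of radius $4e\epsilon$, together with Fact 8, gives $D\le\ln2+4e\epsilon N$. Hence $Q_1=\Omega(D/h_\epsilon)$.

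**A power of $n$ is necessary.** Uniformity testing at small constant $\epsilon$ has $D=1$ and $h_\epsilon=\Theta(1)$, but needs $\Omega(n^{1/3})$ queries [BHH11, CFMW10].

## 6 Exponents

In this section, constants may depend on $\mathcal P$. By Theorem 1(b), $Q_1=\Theta(1/h_\epsilon)$.

*Proof of Theorem 2.* In case 1 there is a point $x\in(V\cap\Delta)\setminus\mathcal P$. It has $h(x)=0$ and belongs to $\mathcal F_\epsilon$ for small $\epsilon$, so $Q_1=\infty$.

Otherwise $\mathcal P=V\cap\Delta$, and $h_\epsilon>0$ by compactness. The function $\epsilon\mapsto h_\epsilon$ is semialgebraic by the Tarski–Seidenberg theorem. A positive semialgebraic function is asymptotic at $0^+$ to $c\,\epsilon^\gamma$ with $c>0$ and $\gamma$ rational [BCR98]. It remains to determine the possible $\gamma$.

*Unions of faces.* Here $V$ is the union of the complex affine spans of the faces. If $z^2$ lies in the span of a face $F$, then $|\sqrt x-z|^2$ is at least the mass of $x$ on the coordinates that vanish on $F$. That mass equals $\frac12\operatorname{dist}_1(x,F)$, so $h_\epsilon^2\ge\epsilon/2$. Conversely, a point at distance exactly $\epsilon$ from $\mathcal P$ shows $h_\epsilon^2\le\epsilon$, because $|\sqrt x-\sqrt q|^2\le\|x-q\|_1$. Thus $\gamma=1/2$.

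*All other cases have $\gamma\ge1$.* Some face $F\not\subseteq\mathcal P$ has a point $q_0\in\mathcal P$ in its relative interior. Choose $F$ maximal. Then every point of $\mathcal P$ near $q_0$ lies in the relative interior of $F$.

Since $\mathcal P\cap F$ is a proper algebraic subset of $F$, there is an $x_0\in F\setminus\mathcal P$ as near to $q_0$ as we wish. An $l^1$-nearest point $q\in\mathcal P$ to $x_0$ then lies in the relative interior of $F$. For small $\epsilon$, the point $x$ of the segment $[q,x_0]$ at distance $\epsilon$ from $q$ belongs to $\mathcal F_\epsilon$. It satisfies $|\sqrt x-\sqrt q|=O(\epsilon)$, so $\gamma\ge1$.

*Every rational $\gamma\ge1$ occurs.* Describe two coins by their biases $(s,t)\in[-1,1]^2$. The $l^1$-distance becomes $|s-s'|+|t-t'|$. For integers $a\ge b\ge1$, let $\mathcal P$ be given by
$$t^{2b}=s^{2a}(2s-1).$$
It consists of the origin and an arc with $s\ge1/2$. The equation is irreducible by Eisenstein's criterion at $2s-1$, and $\mathcal P$ is infinite. So $V$ is the whole complex curve.

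For small $\epsilon$, the point $(\epsilon,0)$ belongs to $\mathcal F_\epsilon$, and $V$ contains a point $(\epsilon,t')$ with $|t'|\le\epsilon^{a/b}$. By (1), $h_\epsilon=O(\epsilon^{a/b})$.

For the converse, by (2), it suffices to show that a point $(s,t)$ of the square at distance $\delta$ from $V$ is within $O(\delta^{b/a})$ of $\mathcal P$. By compactness, we need only check this near each point of $\mathcal P$.

- Near a point of the arc, the defining polynomial has nonzero gradient, and its value at $(s,t)$ is $O(\delta)$. So a real point of the curve lies within $O(\delta)$. If that point is outside the square, it has $s>1$ and $|t|>1$, and a corner $(1,\pm1)\in\mathcal P$ is closer.
- Near the origin, let $(s',t')$ be a nearest point of $V$. Suppose $|s|,|t|>C\delta$ for a large constant $C$. Then $t'^{2b}$ has positive real part and $s'^{2a}(2s'-1)$ has negative real part, which is impossible. So one of $|s'|,|t'|$ is $O(\delta)$. Since $|t'|^b=\Theta(|s'|^a)$, both are $O(\delta^{b/a})$. Thus $(s,t)$ is within $O(\delta^{b/a})$ of the origin.

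Hence $h_\epsilon=\Theta(\epsilon^{a/b})$. ∎

*Proof of Corollary 3.* (1) Biases multiply under parity, so the property is $t^2=s^a$, and $V=\{(w^2,w^a):w\in\mathbb C\}$. The point $(-\epsilon,0)$ is $\epsilon$-far, while $(-\epsilon,\mathrm i\epsilon^{a/2})\in V$. So $h_\epsilon=O(\epsilon^{a/2})$.

Conversely, let $(s,t)$ be within $\delta\le1$ of $(s',t')\in V$.

- If $s<0$, the argument with real parts above puts $(s,t)$ within $O(\delta^{2/a})$ of the origin.
- If $s\ge0$, write $(s',t')=(w^2,\pm w^a)$ with $\operatorname{Re}w\ge0$. By (1),
$$|w^a-s^{a/2}|\le a\,|w-\sqrt s|\max\{|w|,\sqrt s\}^{a-1}=O(\delta).$$
So $(s,t)$ is within $O(\delta)$ of $(s,\pm s^{a/2})\in\mathcal P$.

By (2), $h_\epsilon=\Omega(\epsilon^{a/2})$.

(2) Let $v\in V$ and $x\in\Delta$ satisfy $\|v-x\|_1=\delta<1$. The vector $(|v_1|,\dots,|v_n|)$ satisfies the defining equations, and still does after each block is normalized. The result is a point of $\mathcal P$ within $2\delta$ of $x$. By (2), $h_\epsilon=\Omega(\epsilon)$. ∎

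## 7 Conclusion and open problems

The exact cancellation in the closeness tester of [LL23] extends, for all $\epsilon$, precisely to the properties defined by polynomial equations. We have determined its query cost up to a polynomial in $n$ for every property, and up to a constant for every fixed property. Our bounds concern queries only, and the following questions remain.

- What is the best power of $n$ in Theorem 1(a), and can the factor $\log(2D)$ in Theorem 1(b) be removed?
- Does $Q_1=O(Q_2)$ hold uniformly in $n$ for conditional independence or for $k$-wise uniformity? We know no suitable map $\rho$ for either.
- Does a complex version of the Bures distance govern one-sided testing of mixed states in the same way?
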